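# Is the Spectral Ceiling a Gaussian Artifact? Sharp Frequency Limits of Flow Matching for Non-Gaussian Targets and Solvers of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian target with power spectrum $P(k)\propto|k|^{-\beta}$, flow matching with $N$ uniform Euler steps has a spectral ceiling $k_c\propto N^{2/\beta}$. We prove that this law requires neither Gaussianity, nor independent modes, nor the Euler method. Our targets are finite-energy random fields that satisfy a transport inequality and have a Lipschitz denoiser. They include fields that are uniformly log-concave after whitening, and also multimodal fields. For every explicit Runge–Kutta solver with nodes in $[0,1]$, we obtain matching bounds $k_c\asymp N^{2/\beta}$, with constants independent of resolution. This refutes the conjecture that a solver of order $p$ reaches $N^{2p/\beta}$. Well below the ceiling, the joint law of the modes is accurate in a per-mode Wasserstein distance. Above it, the total relative power that the sampler can generate is limited by an entropy budget. The same theorem shows that geometrically shrinking steps make the ceiling exponential in $N$.

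## 1 Introduction

A flow-matching sampler (Lipman et al., 2023) run for few steps loses fine detail. Anonymous (2026) quantified this loss for Gaussian targets with spectrum $P(k)\propto|k|^{-\beta}$: their Theorem 1 places the cutoff of the $N$-step Euler method at $k_c\propto N^{2/\beta}$. Their argument uses the fact that each Fourier mode follows its own linear equation.

That work leaves two questions open. First, its experiments show attenuation in non-Gaussian models, whose modes interact nonlinearly. Second, its main text suggests that solver order affects only the constant, while its Appendix A.5 predicts $N^{4/\beta}$ for the midpoint method and conjectures $N^{2p/\beta}$ at order $p$. *Does the ceiling survive interaction between modes, and can a higher-order solver raise its exponent?*

**Key insight.** Generating a mode costs relative entropy. A sampler assembles its output from posterior means. For a sub-Gaussian target, moving the posterior mean by one standard deviation in each of $n$ modes costs order $n$ nats. We show that, for a field in $m$ spatial dimensions, the posteriors visited in $N$ uniform steps are on average within $O(N^{2m/\beta})$ nats of the target. This holds even though the solver visits points that are atypical for the true noisy law.

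**Summary of findings.**

1. **The ceiling is not specific to Gaussians.** It is $k_c\asymp N^{2/\beta}$ throughout our class of targets (Theorem 1).
2. **Solver order does not change the exponent.** The $N^{2p/\beta}$ conjecture fails for every $p\ge2$.
3. **Low frequencies are correct in law.** We control their joint distribution as well as their power.
4. **The last step sets the ceiling.** On uniform and slowly shrinking geometric grids, $k_c\asymp h_{\rm last}^{-2/\beta}$.

## 2 Background

### 2.1 Flow Matching

Let $X\sim\mu$ be a centered random vector in a finite-dimensional Euclidean space. Let $Z$ be an independent standard Gaussian, and put $X_t=(1-t)Z+tX$. The denoiser is $D(x,t)=\mathbb E[X\mid X_t=x]$. We use the exact velocity throughout:

$$v(x,t)=\mathbb E[X-Z\mid X_t=x]=\frac{D(x,t)-x}{1-t}\quad(t<1),\qquad v(x,1)=x.$$

### 2.2 Solvers and Schedules

Take a grid $0=t_0<\dots<t_N=1$ with $N\ge2$ and $h_i=t_{i+1}-t_i$. A *solver* is a consistent explicit Runge–Kutta method with $s$ stages and nodes in $[0,1]$:

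$$x_{i,j}=x_{i,1}+h_i\sum_{l<j}A_{jl}\,v(x_{i,l},t_i+c_lh_i),\qquad c_j=\sum_{l<j}A_{jl}\in[0,1],\qquad 1\le j\le s+1. \tag{1}$$

The last row holds the weights, so $c_{s+1}=1$ and $x_{i+1,1}=x_{i,s+1}$. The input is $x_{0,1}=z\sim\mathcal N(0,I)$ and the output is $\hat X=x_{N,1}$. Coefficients may be negative. Euler, midpoint, Heun, RK4 and fixed-step Dormand–Prince are all covered.

Our grids satisfy $h_{i+1}=qh_i$ with $q\in[1/2,1]$. We write

$$L=1/h_{N-1}=1+q^{-1}+\dots+q^{-(N-1)}. \tag{2}$$

The uniform grid has $q=1$ and $L=N$.

### 2.3 Spectral Measures of Error

Fix an orthonormal basis, whose elements we call modes. Define

$$P(k)=\mathbb EX_k^2>0,\qquad R(k,N)=\frac{\mathbb E\hat X_k^2}{P(k)},\qquad |x|_*^2=\sum_k\frac{x_k^2}{P(k)}.$$

For a set $S$ of modes, the per-mode Wasserstein error and the integrated spectral distance are

$$\mathcal W_S^2=\inf\frac1{|S|}\sum_{k\in S}\frac{\mathbb E(\hat X_k-X_k)^2}{P(k)},\qquad \mathrm{ISD}_S=\frac1{|S|}\sum_{k\in S}|R(k,N)-1|.$$

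The infimum is over couplings of the vectors $\hat X$ and $X$. The triangle and Cauchy–Schwarz inequalities give

$$\mathrm{ISD}_S\le\mathcal W_S(2+\mathcal W_S). \tag{3}$$

A *power-law target* has real Fourier modes indexed by $k\in\mathbb Z^m$ with $1\le|k|\le K_{\max}$, and satisfies $\kappa^{-1}|k|^{-\beta}\le P(k)\le\kappa|k|^{-\beta}$. Put $S_K=\{k:1\le|k|\le K\}$.

Call a mode *resolved* if $e^{-1}\le R(k,N)\le e$. The upper limit is needed because some solvers leave noise in the output. The *ceiling* $k_c$ is the least $K\in[1,K_{\max}]$ for which more than half of $S_K$ is unresolved. If there is no such $K$, set $k_c=K_{\max}$.

## 3 Frequency-Dependent Error Beyond Gaussians

### 3.1 Non-Gaussian Flow Matching

We impose two conditions, with constants $b\ge1$ and $M$.

**(A1) Transport inequality.** For every probability measure $\pi$, we have $W_*^2(\pi,\mu)\le2b\,\mathrm{KL}(\pi\|\mu)$. Here $W_*$ is the quadratic Wasserstein distance for $|\cdot|_*$.

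**(A2) Lipschitz denoiser.** For all $x$ and all $t\in[0,1)$, we have $\mathrm{Cov}(X\mid X_t=x)\preceq M(1-t)^2I$.

For $t>0$, (A2) says that $D(\cdot,t)$ is $Mt$-Lipschitz. By Bobkov & Götze (1999), (A1) implies the sub-Gaussian bound

$$\mathbb Ee^{\langle\theta,X\rangle}\le\exp\Big(\frac b2\sum_kP(k)\theta_k^2\Big)\quad\text{for all }\theta. \tag{4}$$

**Log-concave fields.** Let $\mu\propto e^{-V}$ be a power-law target such that $V(x)-|x|_*^2/(2b)$ is convex. No smoothness is required, and all modes may interact. Then (A1) holds (Bakry & Émery, 1985; Otto & Villani, 2000). With $\lambda=t/(1-t)$, the inequality of Brascamp & Lieb (1976) bounds the posterior covariance by $(\lambda^2+1/(b\kappa))^{-1}I$. This gives (A2) with $M=1+b\kappa$.

**Multimodal fields.** Choose any orthonormal basis within each octave $2^j\le|k|<2^{j+1}$. Let the coefficients be independent copies of $2^{-j\beta/2}\zeta$, where $\zeta$ is centered with density proportional to $e^{-y^2/2-\psi(y)}$ and $\psi$ is bounded. A log-Sobolev inequality survives bounded perturbation (Holley & Stroock, 1987), tensorizes, and implies (A1). The posterior also factorizes. Each factor has variance at most $e^{\operatorname{osc}\psi}/(1+\lambda^2)$, which gives (A2).

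### 3.2 The Spectral Ceiling

**Theorem 1 (Spectral ceiling for non-Gaussian targets).** *Let $\mu$ be a power-law target with $\beta>m$ that satisfies (A1) and (A2), and fix a solver. There are $q_0<1$ and $c,C>0$, depending only on $m,\beta,\kappa,b,M$ and the solver, such that the following hold for all $N\ge2$ and $q\in[q_0,1]$.*

*(a) (Attenuation.) There is a number $\rho$, determined by the solver and $L$, with $|\rho|\le C$ and*

$$\sum_k\Big(\sqrt{R(k,N)}-\frac{|\rho|}{L\sqrt{P(k)}}\Big)^2\le CL^{2m/\beta}. \tag{5}$$

*If $c_1,\dots,c_s<1$, then $\rho=0$.*

*(b) (Recovery.) Put $a=2m/\beta$ and $\nu=(2-a)^2/(10-a)$. If $1\le K\le K_{\max}$ and $\varepsilon:=1-q+K^{\beta/2}/L\le c$, then*

$$\mathcal W_{S_K}^2\le C\varepsilon^\nu. \tag{6}$$

*(c) (Ceiling.)*

$$c\min\{K_{\max},L^{2/\beta}\}\le k_c\le C\min\{K_{\max},L^{2/\beta}\}. \tag{7}$$

The proof is in Appendix A. It first bounds the relative entropy of every posterior that the solver visits. It then compares the law of the iterates with the true noisy law.

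**Interpretation.** For Euler and midpoint on the uniform grid, (5) reads $\sum_kR(k,N)\le CN^{2m/\beta}$. At most $O(N^{2m/\beta})$ modes, wherever they lie, can therefore keep a fraction $1/e$ of their power. Part (b) shows that this count is attained at the low frequencies. The order of the solver enters only through the constants.

### 3.3 General Spectra and Independent Octaves

Theorem 1 follows from a statement for arbitrary spectra. Define the effective dimension

$$d_{\rm eff}(w)=\sum_k\min\{1,w^2P(k)\}.$$

**Theorem 2.** *Suppose that $d_{\rm eff}(w)\le\Theta w^a$ for all $w\ge1$, where $0<a\le2$ and $\Theta>0$. Assume (4) and (A2), and fix a solver. There is $q_0<1$ such that the following hold for $q\in[q_0,1]$.*

*(i) $\mathbb E|\hat X-\rho z/L|_*^2\le C\Theta L^a$, with $\rho$ as in Theorem 1.*

*(ii) Assume also (A1) and $a<2$. Let $S$ and $w\ge1$ satisfy $\Theta w^a\le\Lambda|S|$ and $\min_{k\in S}w^2P(k)\ge1/\Lambda$. If $\varepsilon:=1-q+w/L\le c$, then $\mathcal W_S^2\le C\varepsilon^{(2-a)^2/(10-a)}$.*

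*The constants depend only on $a,b,M$ and the solver, and in (ii) also on $\Lambda$. They do not depend on $\Theta$.*

The condition $\beta>m$ in Theorem 1 says that the total energy stays bounded as the resolution grows. It can be dropped when different octaves do not interact.

**Corollary 3.** *Let $\mu$ be a power-law target with any $\beta>0$ that satisfies (A1) and (A2). Suppose that the modes split into independent blocks, each contained in some octave $K\le|k|<2K$ with $K\ge1$. Then, with constants as in Theorem 1, (7) holds. Moreover, each such block $S$ satisfies*

$$\frac1{|S|}\sum_{k\in S}\Big(\sqrt{R(k,N)}-\frac{|\rho|}{L\sqrt{P(k)}}\Big)^2\le\frac{CL^2}{K^\beta},$$

*and $\mathcal W_S^2\le C\varepsilon^{1/9}$ whenever $\varepsilon=1-q+K^{\beta/2}/L\le c$.*

For independent modes, these bounds hold frequency by frequency. Taking Gaussian modes, the Euler method and $q=1$ recovers the ceiling law of Anonymous (2026).

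## 4 What Moves the Ceiling?

**The schedule.** For fixed $q\in[q_0,1)$, (2) and (7) give $k_c\asymp q^{-2N/\beta}$ until $K_{\max}$ is reached. Choosing $1-q\asymp\delta^{1/\nu}$ in (6) gives $\mathcal W_{S_K}^2\le\delta$ in $O(\delta^{-1/\nu}\log 2K)$ steps. On the uniform grid, every fixed solver needs $\Omega(K^{\beta/2})$ steps to reach $k_c\ge K$.

**Endpoint stages.** A stage at $t=1$ can leave white noise $\rho z/L$ in the output. The recursion in Appendix A.4 gives $\rho=1/2$ for Heun and $\rho=1/6$ for RK4. Far above the ceiling these methods overshoot, whereas Euler and midpoint attenuate.

**Redundant modes.** The power spectrum and (A2) alone do not force a ceiling. Take $\beta>m$ and $X_k=|k|^{-\beta/2}\zeta$ for a single standard Gaussian $\zeta$. This target satisfies (A2) uniformly in $K_{\max}$. The Euler output is a posterior mean, so it lies on the line supporting $\mu$. Along that line it solves a scalar problem of variance $\sum_kP(k)\asymp1$. Hence $R(k,N)$ is the same for all $k$. By Theorem 2(ii) in dimension one, it tends to $1$ on uniform grids, uniformly in $K_{\max}$. So (A1) cannot simply be omitted.

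## 5 Practical Guidelines

These recommendations apply to exact velocities and the targets of §3.

1. **Refine the grid near the data to gain bandwidth.** Raising the solver order gains at most a constant factor.
2. **Avoid a stage at $t=1$.** Power recovered at high frequencies may then be residual noise.

## 6 Related Work

**Gaussian spectral analysis.** The closest work is Anonymous (2026), from which we take the spectral ratio, the ceiling and the integrated spectral distance. We average the last over modes rather than radial bins. Hurault et al. (2026) derive small-step expansions, with explicit spectral formulas for Gaussians and a perturbative extension to scale mixtures. Levy & Elad (2026) expand the midpoint error at a fixed Gaussian covariance. For small $P$, their leading relative error has order $(N\sqrt P)^{-3}$, which already points to the scale $N^{2/\beta}$. Our bounds are non-perturbative and uniform in resolution.

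**Optimal Gaussian samplers.** Liu (2026) and Becker et al. (2026) use rational approximation to obtain query counts logarithmic in the condition number. The latter prove optimality among oblivious score-span algorithms. Exponential bandwidth for Gaussians is thus implicit in their work. Becker et al. also treat log-concave targets, using $\tilde O(\sqrt d)$ queries in dimension $d$ for a global Wasserstein guarantee. Our criterion is an average relative error per mode.

**Non-Gaussian convergence bounds.** Gao & Zhu (2024) and Stéphanovitch (2026) bound the Wasserstein error under strong and weak log-concavity. Huang et al. (2025) analyze Runge–Kutta solvers. Reeves & Pfister (2025) and Wainwright (2026) control diffusion sampling through information or the covariance spectrum. These results bound a global error from above. To our knowledge, no earlier work locates the ceiling from both sides for a non-Gaussian class.

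**Proof techniques.** Following a density ratio through the Jacobian of a sampler is the method of Li et al. (2024). Lemma 1(b) is the standard passage from covariance bounds on tilts to entropic stability (Chen & Eldan, 2022). The ingredients we add are the self-bounding entropy estimate in Step 2 and the approximate monotonicity of posterior variance along solver stages in Step 4.

## 7 Conclusion

The law $k_c\asymp N^{2/\beta}$ holds for interacting non-Gaussian fields and for explicit Runge–Kutta solvers of every order. Three questions remain open here. We do not know whether (A2) can be removed. For interacting octaves with $\beta\le m$, Theorem 2(i) applies with $a=2$ and $\Theta=\sum_kP(k)$, but we have no matching recovery bound. Finally, the ceiling exponent is sharp, but we do not claim that the rate $\nu$ below the ceiling is.

## A Proofs of Theorems 1 and 2

Steps 1–3 prove Theorem 2(i), and Steps 4–5 prove Theorem 2(ii). Step 6 deduces Theorem 1 and Corollary 3.

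### A.1 Setup

For a random vector $g$, write $\|g\|^2=\mathbb E|g|^2$ and $\|g\|_*^2=\mathbb E|g|_*^2$. Condition (A2) at $t=0$ gives $P(k)\le M$, so $\|g\|\le\sqrt M\|g\|_*$. Constants $C$ may change from line to line. They never depend on $N$, $q$, $\Theta$ or the dimension.

**The grid.** Put

$$\ell_i=\frac1{1-t_i},\qquad\lambda_i=\ell_i-1,\qquad\eta_i=h_i\ell_i,\qquad d_i=\Theta\ell_i^a.$$

Summing the steps gives $(1-q)(1-t_i)=h_i-qh_{N-1}$, and hence

$$\eta_i=1-q+q\ell_i/L. \tag{8}$$

Thus $\eta_i$ increases to $\eta_{N-2}=1/(1+q)\le2/3$ and $\eta_{N-1}=1$. For $i\le N-2$,

$$\ell_{i+1}-\ell_i=\eta_i\ell_{i+1},\qquad\ell_{i+1}\le3\ell_i,\qquad\eta_{i+1}\le3\eta_i.$$

Since $\eta_i\le\log(\ell_{i+1}/\ell_i)$, we have $p\eta_i\ell_i^p\le\ell_{i+1}^p-\ell_i^p$ for every $p>0$. Together with (8), these inequalities give

$$\sum_{n\le i}\eta_n\ell_n^p\le(1+1/p)\ell_i^p,\qquad\sum_{l<n\le i}\eta_n^2\le(1-q)\log\frac{\ell_i}{\ell_l}+3. \tag{9}$$

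**Posteriors.** An *evaluation* is a pair $(x,t)$ with $t<1$. Set $\ell=1/(1-t)$, $\lambda=\ell-1$ and $u=\ell x$. The posterior is

$$\pi(dy)=e^{G-|u-\lambda y|^2/2}\mu(dy),\qquad G=-\log\int e^{-|u-\lambda y|^2/2}\mu(dy).$$

Let $D$ and $\Sigma$ be its mean and covariance, and define

$$T=\operatorname{tr}\Sigma,\qquad H=\mathrm{KL}(\pi\|\mu),\qquad\xi=u-\lambda D.$$

Then $v=D-\xi$ and $\nabla_uD=\lambda\Sigma$. The Gibbs variational principle reads

$$G=H+\tfrac12|\xi|^2+\tfrac12\lambda^2T=\min_{\tilde\pi}\Big\{\mathrm{KL}(\tilde\pi\|\mu)+\tfrac12\int|u-\lambda y|^2\,\tilde\pi(dy)\Big\}. \tag{10}$$

By (A2), every stage point is a Lipschitz function of $z$. Also $0\le H\le G\le\frac12\int|u-\lambda y|^2\mu(dy)$. All expectations below are therefore finite.

### A.2 Step 1: Entropy Inequalities

**Lemma 1.** *For every evaluation and every $w\ge1$:*

*(a) $|D|_*^2\le2bH$.*

*(b) Every probability measure $\pi'$ with mean $D'$ satisfies $\ell^2|D'-D|^2\le2bM\,\mathrm{KL}(\pi'\|\pi)$.*

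*(c) $T\le Md_{\rm eff}(w)/\ell^2+(4bH+2b\,d_{\rm eff}(w))/w^2$.*

*(d) Every random vector $g$ satisfies $|\mathbb E\langle z,g\rangle|\le\sqrt{d_{\rm eff}(w)}\,(\|g\|+\|g\|_*/w)$.*

*Proof.* We use the entropy inequality $\int\varphi\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log\int e^\varphi d\pi$, valid for any two probability measures. With (4), optimizing over linear $\varphi$ gives (a).

If $\lambda>0$, each linear tilt of $\pi$ is a posterior at the same time. By (A2), the log-Laplace transform of $\pi$ then has Hessian at most $M\ell^{-2}I$. Optimizing over linear $\varphi$ gives (b). If $\lambda=0$, then $\pi=\mu$, and (b) follows from (4) and $P(k)\le M$.

Call a mode *low* if $w^2P(k)>1$, and *high* otherwise. There are at most $d_{\rm eff}(w)$ low modes. The high modes have total variance at most $d_{\rm eff}(w)/w^2$. Applying Cauchy–Schwarz to each group gives (d).

For (c), the low modes contribute at most $Md_{\rm eff}(w)/\ell^2$ to $T$. Next, average (4) over $\theta=w\zeta/\sqrt{2b}$, where $\zeta$ is a standard Gaussian on the high modes. This gives

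$$\mathbb E\exp\frac{w^2|X^{\rm high}|^2}{4b}\le\prod_{k\ \rm high}\Big(1-\frac{w^2P(k)}2\Big)^{-1/2}\le e^{d_{\rm eff}(w)/2}.$$

The entropy inequality yields $w^2\int|y^{\rm high}|^2d\pi\le4bH+2b\,d_{\rm eff}(w)$. ∎

**Lemma 2.** *Take two evaluations with $t'\ge t$, and mark the quantities of the second by primes. Set $\Delta=D'-D$ and $r=u'-u-(\lambda'-\lambda)D$. Then*

$$r=\ell'\big(x'-x-(t'-t)v\big),\qquad\xi'=\xi+r-\lambda'\Delta,\qquad v'-v=\ell'\Delta-r, \tag{11}$$

$$G'-G\le\tfrac12(\lambda'^2-\lambda^2)T+\langle\xi,r\rangle+\tfrac12|r|^2, \tag{12}$$

$$\frac{\ell^2|\Delta|^2}{2bM}+\tfrac12(\lambda'^2-\lambda^2)(T'-T)\le\big\langle(\lambda'-\lambda)\xi+\lambda'r,\ \Delta\big\rangle. \tag{13}$$

*Proof.* The identities (11) follow from $x+(t'-t)v=t'D+(1-t')\xi$ and $u'-\lambda'D=\xi+r$. Using $\pi$ as a trial measure in (10) for $G'$ gives (12). Finally,

$$\log\frac{d\pi'}{d\pi}(D+y)=\text{const}+\langle(\lambda'-\lambda)\xi+\lambda'r,y\rangle-\tfrac12(\lambda'^2-\lambda^2)|y|^2.$$

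Integrating $\log(d\pi'/d\pi)$ against $\pi'-\pi$ gives

$$\mathrm{KL}(\pi'\|\pi)+\mathrm{KL}(\pi\|\pi')=\langle(\lambda'-\lambda)\xi+\lambda'r,\Delta\rangle-\tfrac12(\lambda'^2-\lambda^2)(T'+|\Delta|^2-T).$$

Lemma 1(b) now gives (13). ∎

### A.3 Step 2: Accumulated Entropy

Call the stage $(i,j)$ *interior* if $i\le N-2$ and $1\le j\le s+1$. Every interior stage is an evaluation, and $(i,s+1)$ coincides with $(i+1,1)$. Write $f=\xi-z$.

Within step $i$, let $\Delta_j$ and $r_j$ be the quantities of Lemma 2 for the pair $(i,1),(i,j)$. By (1) and (11),

$$r_j=h_i\ell_{i,j}\sum_{l<j}A_{jl}(\ell_{i,l}\Delta_l-r_l).$$

By induction, $r_j$ is a linear combination of $\Delta_1,\dots,\Delta_{j-1}$ with deterministic coefficients of size $O(\eta_i\ell_i)$. Therefore

$$u_{i,j}=u_{i,1}+\sum_{l<j}\alpha_{jl}D_{i,l},\qquad|\alpha_{jl}|\le C\eta_i\ell_i,\qquad\sum_{l<j}\alpha_{jl}=\lambda_{i,j}-\lambda_i, \tag{14}$$

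where the $\alpha_{jl}$ are deterministic and depend on $i$.

**Lemma 3.** *There is $q_0<1$ such that, for $q\in[q_0,1]$, every interior stage $(i,j)$ satisfies*

$$\mathbb EH+\|D\|_*^2+\ell_i^2\,\mathbb ET+\|f\|^2+\ell_i^{-2}\|f\|_*^2\le Cd_i,\qquad\|\ell_i\Delta_j\|^2\le C\eta_id_i.$$

*Proof.* Let $\Gamma$ be the maximum of $1$ and the ratios $\mathbb EH_{i,j}/d_i$ over all interior stages. Put $B_i=\sqrt\Gamma\,d_i$. We show that $\mathbb EH_{i,j}\le CB_i$ with $C$ independent of $\Gamma$, which forces $\Gamma$ to be bounded.

*Bounds at one stage.* Lemma 1(a) gives $\|D\|_*^2\le2b\Gamma d_i$ at all stages of steps $0,\dots,i$. By (14) and (9), $f=u-z-\lambda D$ is a combination of these denoiser values whose coefficients have absolute sum at most $C\ell_i$. Next, apply Lemma 1(c) with $w=\Gamma^{1/4}\ell_i$. For this choice $d_{\rm eff}(w)\le B_i$, because $a\le2$. We obtain

$$\|D\|_*+\ell_i^{-1}\|f\|_*\le C\sqrt{\Gamma d_i},\qquad\ell_i^2\,\mathbb ET\le CB_i. \tag{15}$$

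Define $\mathcal E=\mathbb E[G-|z|^2/2]$. By (10), $\mathcal E\ge\mathbb EH+\frac12\|f\|^2+\mathbb E\langle z,f\rangle$. Lemma 1(d) with $w=\ell_i$ gives $|\mathbb E\langle z,f\rangle|\le\sqrt{d_i}\|f\|+CB_i$. Hence

$$\mathbb EH+\tfrac14\|f\|^2\le\mathcal E+CB_i. \tag{16}$$

*Bounds across one step.* Write $F=\|f_{i,1}\|$ and $\delta_j=\ell_i\Delta_j$. By Lemma 1(d) and (15),

$$|\mathbb E\langle\xi_{i,1},\delta_j\rangle|\le(F+\sqrt{d_i})\|\delta_j\|+CB_i. \tag{17}$$

Take expectations in (13), discard $T'\ge0$, and use (15) and (17):

$$\|\delta_j\|^2\le C\big(\eta_iF+\eta_i\sqrt{d_i}+\|r_j\|\big)\|\delta_j\|+C\eta_iB_i.$$

We have $\delta_1=0$ and $\|r_j\|\le C\eta_i\max_{l<j}\|\delta_l\|$. Induction over the stages therefore gives

$$\|\delta_j\|+\eta_i^{-1}\|r_j\|\le C\big(\eta_iF+\sqrt{\eta_iB_i}\big). \tag{18}$$

The vector $r_j$ combines the $\delta_l$ with coefficients $O(\eta_i)$. So (17) and (18) imply

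$$|\mathbb E\langle\xi_{i,1},r_j\rangle|+\|r_j\|^2\le C(\eta_i^2F^2+\eta_iB_i).$$

Insert this and (15) into (12), and bound $F^2$ by (16). Writing $\mathcal E^+=\max\{\mathcal E,0\}$, we get

$$\mathcal E_{i,j}^+\le(1+C_1\eta_i^2)\,\mathcal E_{i,1}^++C\eta_iB_i,\qquad\mathcal E_{0,1}=0.$$

*Closing the estimate.* Choose $q_0\in[1/2,1)$ with $C_1(1-q_0)\le a/2$. Iterating, and using both parts of (9),

$$\mathcal E_{i,j}^+\le C\sum_{l\le i}(\ell_i/\ell_l)^{a/2}\eta_lB_l\le CB_i.$$

Now (16) gives $\mathbb EH+\|f\|^2\le C\sqrt\Gamma\,d_i$. Thus $\Gamma\le\max\{1,C\sqrt\Gamma\}$, and $\Gamma$ is bounded by a constant. The remaining claims follow from (15) and (18). ∎

### A.4 Step 3: The Last Step

Put $d_\star=\Theta L^a$. Call a random vector $g$ *small* if $\|g\|+\|g\|_*/L\le C\sqrt{d_\star}$. Call a vector *admissible* if it equals $\rho z+g$, with $g$ small and $\rho$ deterministic and bounded by a constant.

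In this step, unmarked quantities refer to the evaluation $(N-1,1)=(N-2,s+1)$, and we drop the step index. By Lemma 3, $D$ and $f$ are small. Hence $v_1=-z+D-f$ is admissible. Since $x_1=D-v_1/L$, the stage points are

$$x_j=D+y_j/L,\qquad y_j=-v_1+\sum_{l<j}A_{jl}v_l.$$

We show by induction that each $v_j$ is admissible. If the earlier velocities are admissible, so is $y_j$. If $c_j=1$, then $v_j=x_j$ is admissible.

Suppose that $c_j<1$, and apply Lemma 2 with stage $j$ primed. Here $\ell'=L/(1-c_j)$, and $\lambda'\asymp L$ because $L\ge2$. The vector $\xi+r=D+y_j/(1-c_j)$ is admissible. Substituting (10) and (11) into (12) gives

$$H'+\tfrac12\lambda'^2|\Delta|^2\le H+\tfrac12\lambda'^2T+\lambda'\langle\xi+r,\Delta\rangle.$$

Let $Y=L\|\Delta\|+\|\Delta\|_*$. Lemma 1(a) gives $|\Delta|_*^2\le4b(H+H')$. Take expectations, and use Lemma 3 and Lemma 1(d) with $w=L$. The result is $Y^2\le Cd_\star+C\sqrt{d_\star}\,Y$. So $L\Delta$ is small, and

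$$v_j=\frac{L\Delta-y_j}{1-c_j}$$

is admissible. This completes the induction.

Taking $j=s+1$, we conclude that

$$\hat X=D_{N-1,1}+(\rho z+g)/L\quad\text{with $g$ small}. \tag{19}$$

The recursion for the coefficients of $z$ involves only the solver and $L$. If $c_1,\dots,c_s<1$, that coefficient is $-1$ in each $v_j$ and $1-c_j$ in each $y_j$, so $\rho=1-c_{s+1}=0$. In every case, (19) and Lemma 3 give $\|\hat X-\rho z/L\|_*\le C\sqrt{d_\star}$. This proves Theorem 2(i). ∎

### A.5 Step 4: The Law of the Early Iterates

From here on let $a<2$, and put $\gamma=(2-a)/4$. Let $J_i$ be the relative entropy of the law of $u_{i,1}$ with respect to the law of $\lambda_iX+Z$. The latter has density $e^{-G}$, up to a factor independent of $i$. Note that $J_0=0$.

**Lemma 4.** *There is a constant $\eta_*\in(0,1)$ such that $J_n\le C\eta_n^\gamma d_n$ whenever $\eta_n\le\eta_*$.*

*Proof.* Since $\eta_n<1$, we have $n\le N-2$. Fix $i<n$.

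*Nearby evaluations.* Take any two stages from steps $i-1,i,i+1$, ordered in time, omitting step $i-1$ if $i=0$. Their denoiser difference $\Delta$ is a sum of boundedly many within-step differences. By Lemma 3,

$$\|\ell_i\Delta\|\le C\sqrt{\eta_id_i},\qquad\|\Delta\|_*\le C\sqrt{d_i}.$$

Apply Lemma 1(d) with $w=\ell_i/\sqrt{\eta_i}$, for which $d_{\rm eff}(w)\le\eta_i^{-a/2}d_i$. Together with $\|f\|\le C\sqrt{d_i}$, this gives $|\mathbb E\langle\xi,\ell_i\Delta\rangle|\le C\eta_i^\gamma d_i$, where $\xi$ may belong to any of these stages.

By (14), $r$ is a combination of boundedly many such differences, with coefficients $O(\eta_i\ell_i)$. Hence $\|r\|\le C\eta_i^{3/2}\sqrt{d_i}$. Using (13) for the second bound, we obtain

$$|\mathbb E\langle\xi,r\rangle|+\|r\|^2\le C\eta_i^{1+\gamma}d_i,\qquad(\lambda'^2-\lambda^2)\,\mathbb E(T'-T)\le C\eta_i^{1+\gamma}d_i. \tag{20}$$

*The Jacobian.* Differentiate (14) with respect to $u_{i,1}$:

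$$\nabla u_{i,j}=I+\sum_{l<j}\alpha_{jl}\lambda_{i,l}\Sigma_{i,l}\nabla u_{i,l}.$$

By (A2) and induction, $\|\nabla u_{i,j}-I\|_{\rm op}\le C\eta_i$. Write $I+Q$ for the Jacobian of the full step, and $\alpha_l=\alpha_{s+1,l}$. Choose $\eta_*$ so that $\|Q\|_{\rm op}\le1/2$. The step is then a global diffeomorphism, and the power series of the logarithm gives

$$\log\det(I+Q)\ge\operatorname{tr}Q-\|Q\|_{\rm F}^2.$$

The nuclear norm of $Q$ is at most $C\eta_i\ell_i^2\sum_lT_{i,l}$, and $|\lambda_{i,l}-\lambda_i|\le3\eta_i\ell_i$. Therefore

$$\|Q\|_{\rm F}^2+\Big|\operatorname{tr}Q-\lambda_i\sum_l\alpha_lT_{i,l}\Big|\le C\eta_i^2\ell_i^2\sum_lT_{i,l}.$$

The change-of-variables formula gives

$$J_{i+1}-J_i=\mathbb E\big[G_{i+1,1}-G_{i,1}-\log\det(I+Q)\big].$$

Combine this with (12), (20), Lemma 3 and $\sum_l\alpha_l=\lambda_{i+1}-\lambda_i$:

$$J_{i+1}-J_i\le\lambda_i\sum_l\alpha_l\,\mathbb E(T_{i,1}-T_{i,l})+C\eta_i^{1+\gamma}d_i. \tag{21}$$

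*Telescoping.* Put $\tau_i=\mathbb ET_{i,1}$ and $\omega_i=\eta_i\lambda_i\ell_i$. For $i=0$, the first term on the right of (21) vanishes. For $i\ge1$, apply (20) to the pairs $(i-1,1),(i,l)$ and $(i,l),(i+2,1)$. Both have $\lambda'^2-\lambda^2\ge\omega_i/3$. So for every $l$,

$$\omega_i\tau_{i+2}-C\eta_i^{1+\gamma}d_i\le\omega_i\,\mathbb ET_{i,l}\le\omega_i\tau_{i-1}+C\eta_i^{1+\gamma}d_i.$$

Fix $C_2$ such that $\lambda_i\sum_l|\alpha_l|\le C_2\omega_i$ for all $i$. Then (21) becomes

$$J_{i+1}-J_i\le C_2\,\omega_i(\tau_{i-1}-\tau_{i+2})+C\eta_i^{1+\gamma}d_i.$$

Since $\omega_i=h_i\lambda_i\ell_i^2$ and $h_i$ is nonincreasing, we have $\omega_{l+1}-\omega_{(l-2)^+}\le C\eta_l^2\ell_l^2$. Sum by parts, using $\omega_0=0$, $\tau_l\ge0$ and Lemma 3:

$$\sum_{i=1}^{n-1}\omega_i(\tau_{i-1}-\tau_{i+2})\le\sum_{l=0}^{n-2}\big(\omega_{l+1}-\omega_{(l-2)^+}\big)\tau_l\le C\sum_{l<n}\eta_l^2d_l.$$

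Hence $J_n\le C\sum_{i<n}\eta_i^{1+\gamma}d_i\le C\eta_n^\gamma d_n$, by (9). ∎

### A.6 Step 5: Low-Frequency Recovery

Let $\eta_n\le\eta_*$. Given $z$, draw $X'$ from the posterior $\pi_{n,1}$. The posterior kernel maps the law of $\lambda_nX+Z$ to $\mu$. Data processing therefore gives $\mathrm{KL}(\mathrm{Law}(X')\|\mu)\le J_n$. By (A1), we can extend the probability space to carry $X\sim\mu$ with

$$\|X'-X\|_*^2\le2bJ_n\le C\eta_n^\gamma d_n. \tag{22}$$

Next we bound the movement after step $n$. Put $\bar v=v+z=D-f$. Lemma 3 gives $\|\bar v_{i,l}\|\le C\sqrt{d_i}$. Since $D=x+(1-t)v$, and the terms in $z$ cancel,

$$D_{N-1,1}-D_{n,1}=\sum_{i=n}^{N-2}h_i\sum_lA_{s+1,l}\bar v_{i,l}+\frac{\bar v_{N-1,1}}L-\frac{\bar v_{n,1}}{\ell_n}.$$

Because $a<2$,

$$\sum_{i=n}^{N-1}h_i\sqrt{d_i}\le\sqrt\Theta\int_{t_n}^1(1-t)^{-a/2}\,dt\le C\sqrt{d_n}/\ell_n.$$

Also $\|X'-D_{n,1}\|^2=\mathbb ET_{n,1}\le Cd_n/\ell_n^2$. With (19), these estimates give

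$$\|\hat X-\rho z/L-X'\|^2\le Cd_n/\ell_n^2. \tag{23}$$

Under the hypotheses on $S$ and $w$ in Theorem 2(ii), (22) and (23) imply

$$\mathcal W_S^2\le C\Big(\frac{\ell_n}w\Big)^a\Big(\eta_n^\gamma+\frac{w^2}{\ell_n^2}\Big)+\frac{Cw^2}{L^2}.$$

Set $\chi=\gamma/(2+\gamma)$, so that $(1-\chi)\gamma=2\chi$. Let $n\le N-1$ be the largest index with $\ell_n\le w\varepsilon^{-\chi}$. It exists because $\ell_0=1$ and $\varepsilon\le1$. By (8), $\eta_n\le\varepsilon^{1-\chi}$, which is at most $\eta_*$ when $c$ is small. In particular $n\le N-2$, so maximality gives $\ell_n\ge w\varepsilon^{-\chi}/3$. Therefore

$$\mathcal W_S^2\le C\varepsilon^{(2-a)\chi}+C\varepsilon^2\le C\varepsilon^{(2-a)^2/(10-a)}.$$

This proves Theorem 2(ii). ∎

### A.7 Step 6: Power-Law Spectra

*Proof of Theorem 1.* We have $|S_K|\asymp K^m$ for $1\le K\le K_{\max}$. Since $\beta>m$, splitting the sum at $|k|=w^{2/\beta}$ gives $d_{\rm eff}(w)\le Cw^{2m/\beta}$. So Theorem 2 applies with $a=2m/\beta<2$ and constant $\Theta$.

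Part (a) follows from Theorem 2(i) and the reverse triangle inequality in each coordinate. Part (b) is Theorem 2(ii) with $S=S_K$ and $w=K^{\beta/2}$.

If more than half of $S_K$ is unresolved, then $\mathrm{ISD}_{S_K}>(1-e^{-1})/2$. After increasing $q_0$ if necessary, (3) and (6) rule this out for $K\le cL^{2/\beta}$. This proves the lower bound in (c).

For the upper bound, put $\phi_k=|\rho|/(L\sqrt{P(k)})$. Call $k$ *exceptional* if $|\sqrt{R(k,N)}-\phi_k|>1/4$. By (5), there is $K_1=C'L^{2/\beta}$ such that

$$\text{fewer than a quarter of the modes of $S_K$ are exceptional, for all }K\in[K_1,K_{\max}]. \tag{24}$$

We may assume that $K_{\max}$ exceeds a large constant multiple of $K_1$, since otherwise $k_c\le K_{\max}$ suffices. There are two cases.

- Suppose that $\phi_k\le1/4$ throughout $S_{K_1}$. Then every nonexceptional mode there has $R\le1/4<e^{-1}$, so $k_c\le K_1$.
- Otherwise, the power law gives $\phi_k\ge2$ for all $|k|\ge(8\kappa)^{2/\beta}K_1$. For a large constant $C''$, these modes make up at least three quarters of $S_{C''K_1}$. The nonexceptional ones have $R\ge49/16>e$, so $k_c\le C''K_1$. ∎

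*Proof of Corollary 3.* The velocity and the solver act separately on independent blocks, and each block inherits (A1) and (A2). For every $a\in(0,2]$, a block $S$ in the octave starting at $K$ has

$$d_{\rm eff}(w)\le|S|\,(\kappa w^2K^{-\beta})^{a/2}.$$

Theorem 2(i) with $a=2$ gives the first block estimate. Theorem 2(ii) with $a=1$ and $w=K^{\beta/2}$ gives the second.

It remains to prove (7). Every block that meets $S_K$ lies in $S_{2K}$. Summing the second estimate and (3) over these blocks gives $\mathrm{ISD}_{S_K}\le C\varepsilon^{1/18}$, and the lower bound follows as before.

By the first estimate and Markov's inequality, for any $K_0\ge1$ the set $S_K$ contains at most $CK_0^m+CK^mL^2K_0^{-\beta}$ exceptional modes. Take $K_0$ to be a large multiple of $L^{2/\beta}$, and then $K_1$ a large multiple of $K_0$. This gives (24), and the two cases above give the upper bound. ∎
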